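# The Trade-off Between Momentum Memory and Acceleration in Distributed Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far momentum can accelerate distributed aggregative gradient tracking (DAGT). We keep the two trackers of DAGT and allow $m$ momentum terms with arbitrary constant coefficients. The heavy ball and Nesterov variants have $m=1$. Let $\kappa$ be the condition number and $\tau$ the inverse spectral gap of the network. For convex local costs and affine aggregation, the best worst-case number of iterations per digit of accuracy has order $\tau\kappa^{(m+1)/(2m+1)}$ for each fixed $m$. Thus every added term improves the exponent, along the sequence $1,\frac23,\frac35,\frac47,\dots$. The gain stops when $m$ is of order $\log\kappa$, at $\tau\sqrt\kappa\log\kappa$, so Nesterov's order $\sqrt\kappa$ is out of reach even on the complete graph. An explicit algorithm, DAGT-MM, attains these orders globally and for nonquadratic costs. If only the global objective is assumed convex, the order is $\tau\kappa$ for every $m$, and plain DAGT attains it.

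## I. Introduction

Networks of robots, sensors and energy devices often have to minimize a common cost, although each agent sees only its own data and talks only to its neighbors. Gradient tracking [3] does this at a linear rate. On ill-conditioned problems it is usually combined with the momentum of Polyak [4] or Nesterov [5]. We compare methods by their *time constant*, which is $1/(1-r)$ when the error decays like $r^k$.

For consensus optimization, this combination is well understood. Qu and Li [6] obtained the dependence $\kappa^{5/7}$, Li and Lin [7] reached $\sqrt\kappa$ with a single loop, and Song et al. [8] attained the optimal order $\sqrt{\tau\kappa}$. Ye et al. [9] handled nonconvex local costs by means of inner consensus loops.

In aggregative optimization, each agent owns its decision, and its cost also depends on a network average. Li, Xie and Hong [2] introduced this problem and the DAGT algorithm. Their analysis certifies a time constant of order $\tau^2\kappa^2$ at best. Liu, Chen, Cai and Xu [1] added one momentum term, obtaining DAGT-HB and DAGT-NES. They proved linear convergence and observed a speedup in simulation. However, their comparison matrices are entrywise nondecreasing in the momentum coefficient, so the rate they certify is never better than with zero momentum. An accelerated variant for directed graphs appears in [10].

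There is little precedent for gaining anything from further momentum terms. With exact gradients, one term is already optimal on quadratics [11]. Aggregated momentum [12] uses several damping scales, but the guarantees in [13] only match those of heavy ball. The work closest to ours is that of Gürbüzbalaban et al. [14] on gradients with a fixed delay. There heavy ball and Nesterov's method lose the order $\sqrt\kappa$, but one momentum term with a separately tuned extrapolation restores it. Algorithms for given network dynamics can also be synthesized numerically [15].

We ask how the best achievable rate of DAGT depends on the *number* of momentum terms. We know of no earlier treatment of this question. Our contributions are the following.

1. We propose DAGT-MM, which uses $m$ momentum terms and the same messages as DAGT. For convex local costs, affine aggregation and $n=m+1\le\frac12\log_2\kappa$, its time constant is $O(\tau n\kappa^{n/(2n-1)})$.
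2. We prove a lower bound that matches up to an absolute constant, uniformly in $m$, $\kappa$ and the network. No number of terms beats $\tau\sqrt\kappa\log\kappa$.
3. When only the global objective is convex, as in [1], [2], we show that the optimal time constant lies between $\tau\kappa/144$ and $48\tau\kappa$ for every $m$.

The upper bound uses Zames–Falb multipliers [16] in the exponentially weighted form of [17], as does [14]. Geometrically spaced time scales appear in [12] and in Newman's rational approximation of $|x|$ [18]. Treating a rate bound as a robust stability problem follows [19]. The main new ingredients are a multiscale multiplier that absorbs both tracking errors, and an inequality for rational functions of bounded degree (Lemma 10).

Section II sets up the problem. Section III analyses DAGT-MM, and Section IV gives the lower bounds. Section V treats an example, and Section VI concludes.

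## II. Preliminaries and Problem Setup

### A. Basic Notations

Norms are Euclidean or spectral. The transpose and conjugate transpose are $M^\top$ and $M^{\mathsf H}$. For a sequence $(a_k)_{k\ge0}$, let $\Delta a_k=a_{k+1}-a_k$ and $\hat a(z)=\sum_{k\ge0}a_kz^{-k}$, so that $\widehat{\Delta a}=(z-1)\hat a-za_0$. The symbols $C$, $\gtrsim$ and $\asymp$ involve absolute constants only. The degree of a rational function is the larger of the degrees of its coprime numerator and denominator.

### B. Graph Theory

There are $N\ge2$ agents on an undirected graph with weight matrix $A$.

**Assumption 1:** The graph is connected, and $A$ is symmetric, doubly stochastic and positive semidefinite.

The last property can be arranged by passing to $(I+A)/2$. Let $\rho\in[0,1)$ be the second largest eigenvalue of $A$, and let $\tau=1/(1-\rho)$. Write $\mathcal A=A\otimes I_d$, $\mathcal K=\frac1N\mathbf 1\mathbf 1^\top\otimes I_d$, $\mathcal K^\perp=I-\mathcal K$ and $\mathcal A^\perp=\mathcal A-\mathcal K$.

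### C. Problem Formulations

Agent $i$ knows $f_i$ and $\phi_i$ and controls $x_i\in\mathbb R^{d_i}$. The problem is

$$\min_x\ F(x)=\sum_{i=1}^Nf_i(x_i,u(x)),\qquad u(x)=\frac1N\sum_{i=1}^N\phi_i(x_i)\in\mathbb R^d.\tag{1}$$

For stacked vectors, let $f(x,u)=\sum_if_i(x_i,u_i)$, with partial gradients $\nabla_1f$ and $\nabla_2f$. Let $\phi(x)=\operatorname{col}(\phi_i(x_i))$, and let $\nabla\phi$ be its transposed Jacobian.

**Assumption 2:** Each $\nabla f_i$ is $L$-Lipschitz. Each $\phi_i$ is differentiable and $1$-Lipschitz. The function $F$ is $\mu$-strongly convex and $2L$-smooth, and $\kappa=L/\mu\ge4$.

**Assumption 3:** Each $f_i$ is jointly convex in $(x_i,u)$, and each $\phi_i$ is affine.

Assumption 2 is essentially the setting of [1], [2], after rescaling $u$. Assumption 3 is imposed only where stated. Dividing the costs by $L$, **we take $L=1$ and $\mu=1/\kappa$ throughout.** The minimizer is $x^*$, and $\bar n=\lfloor\frac12\log_2\kappa\rfloor$.

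DAGT estimates $\nabla F(x_k)$ by $g_k$, where $u_0=\phi(x_0)$, $s_0=\nabla_2f(x_0,u_0)$ and

$$\begin{aligned}u_{k+1}&=\mathcal Au_k+\phi(x_{k+1})-\phi(x_k),\\ s_{k+1}&=\mathcal As_k+\nabla_2f(x_{k+1},u_{k+1})-\nabla_2f(x_k,u_k),\\ g_k&=\nabla_1f(x_k,u_k)+\nabla\phi(x_k)s_k.\end{aligned}\tag{2}$$

**Definition 1:** An *$m$-momentum method* combines (2) with

$$\Delta x_k=\sum_{j=1}^m\beta_j\Delta x_{k-j}-\sum_{j=0}^m\alpha_jg_{k-j},\tag{3}$$

where terms with negative index are zero. The real coefficients may depend on $\kappa$ and $A$.

DAGT is the case $m=0$. DAGT-HB has $m=1$ and $\alpha_1=0$. DAGT-NES, written for the points where it evaluates gradients, has $(\beta_1,\alpha_0,\alpha_1)=(\beta,(1+\beta)\alpha,-\beta\alpha)$.

**Definition 2:** A method has *rate* $r\in(0,1)$ on a class of problems if $\sup_kr^{-k}\|x_k-x^*\|<\infty$ for every problem in the class and every $x_0$. For fixed $A$ and $\kappa$, let $\mathcal T_m$ be the infimum of $1/(1-r)$ over all $m$-momentum methods and their rates under Assumption 2. Let $\mathcal T_m^{\rm cvx}$ be the same infimum under Assumptions 2 and 3.

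The tracking errors are $e_k=\mathcal K^\perp u_k$ and $e'_k=\mathcal K^\perp s_k$. Put $D_0=\|x_0-x^*\|+\|e_0\|+\|e_0'\|$. We use three known facts.

**Lemma 1** [2]: For all $k$, $\mathcal Ku_k=\mathcal K\phi(x_k)$ and $\mathcal Ks_k=\mathcal K\nabla_2f(x_k,u_k)$.

**Lemma 2** [5, Theorem 2.1.5]: If $h$ is convex and $1$-smooth, then
$$h(w')\ge h(w)+\langle\nabla h(w),w'-w\rangle+\tfrac12\|\nabla h(w')-\nabla h(w)\|^2.$$

**Lemma 3** (Poisson, Harnack): Let $\Psi$ be analytic on the closed right half-plane, including $\infty$, and real on the positive axis. Then
$$\Psi(x)=\frac2\pi\int_0^\infty\frac{x\operatorname{Re}\Psi(i\omega)}{x^2+\omega^2}\,d\omega\qquad(x>0).$$
Also, a positive harmonic function on a disc is at most three times its central value on the concentric disc of half the radius.

## III. DAGT-MM

Assumptions 1–3 hold in this section, and $n=m+1\le\bar n$. The multi-momentum algorithm DAGT-MM combines (2) with

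$$\begin{aligned}x_{k+1}&=x_k-\alpha g_k+\sum_{j=1}^m\frac{\delta_j}{\delta_\Sigma}v_k^j,\\ v^j_{k+1}&=(1-\delta_j)v_k^j+\delta_j(x_{k+1}-x_k),\qquad v_0^j=0.\end{aligned}\tag{4}$$

With $\theta=10^{-4}$, the parameters are

$$\begin{gathered}R=\kappa^{1/(2n-1)}\ge2,\qquad\gamma=\frac\theta\tau,\qquad\delta_j=\gamma R^{j-n}\quad(0\le j\le n),\\ \delta_\Sigma=\sum_{j=0}^m\delta_j,\qquad\Gamma=\frac{nR}{\theta\gamma^2},\qquad\alpha=\frac1{\Gamma\delta_\Sigma}.\end{gathered}\tag{5}$$

Intuitively, the lag of the trackers can act as negative friction, at a frequency that depends on the unknown curvature. The moving average $v^j$ supplies friction at frequencies near $\delta_j$. More averages leave narrower gaps between these frequencies.

For the analysis, set $\nu=\theta\mu$, $\epsilon=\theta^3\delta_0/n$ and $r=\sqrt{1-\epsilon}$. Since $\mu=R^{1-2n}$,

$$\delta_\Sigma\le\gamma,\quad\gamma\mu\le\delta_0,\quad\Gamma\delta_0^2=\frac{n\mu}\theta,\quad\Gamma\epsilon\delta_0=\theta\nu,\quad r\ge\frac{1+\rho}2.\tag{6}$$

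With $\xi=z-1$, define

$$T_j=\frac\xi{\xi+\delta_j},\quad\Lambda=\delta_0+\sum_{j=1}^m\delta_jT_j,\quad P=\Gamma\xi\Lambda,\quad\Pi=\Lambda+n\gamma T_n.$$

Transforming (4) gives

$$\Gamma\Lambda\,\widehat{\Delta x}=-\hat g.\tag{7}$$

Since $\Lambda$ has degree $m$ and $\Lambda(\infty)=\delta_\Sigma\ne0$, DAGT-MM is an $m$-momentum method.

Next we isolate the nonlinearity. Let $B$ be the constant Jacobian of $\phi$, so $\|B\|\le1$. Let $S_0=\operatorname{col}(I,\mathcal KB)$, $w^*=\operatorname{col}(x^*,\mathbf 1\otimes u(x^*))$, and

$$\tilde x_k=x_k-x^*,\qquad w_k=\operatorname{col}(x_k,u_k)-w^*,\qquad y_k=\nabla f(x_k,u_k)-\nabla f(w^*).$$

Write $y_k^{(2)}$ for the second block of $y_k$. We have $S_0^\top\nabla f(w^*)=\nabla F(x^*)=0$. Hence (2) and Lemma 1 give

$$\begin{aligned}e_{k+1}&=\mathcal A^\perp e_k+\mathcal K^\perp B\Delta\tilde x_k,&w_k&=S_0\tilde x_k+\operatorname{col}(0,e_k),\\ e'_{k+1}&=\mathcal A^\perp e'_k+\mathcal K^\perp\Delta y_k^{(2)},&g_k&=S_0^\top y_k+B^\top e_k'.\end{aligned}\tag{8}$$

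Finally, put $E=\xi(zI-\mathcal A^\perp)^{-1}\mathcal K^\perp$ and $S=S_0+\operatorname{col}(0,EB)$. Note that $E^\top=E$.

### A. Auxiliary Results

Lemmas 4–6 concern the linear part of the algorithm, and Lemma 7 concerns the costs.

**Lemma 4:** All zeros of $P+\nu$ lie in $|z|<r$.

*Proof:* There are at most $m+1$ zeros. For $-\delta_0/(4n)\le\xi<0$ we have $\delta_0/2\le\Lambda\le\delta_0$. By (6), $P\ge-\theta\nu$ at $\xi=-\epsilon$, and $P\le-\mu/(8\theta)<-\nu$ at $\xi=-\delta_0/(4n)$. So one zero lies between these points.

For $1\le j\le m$, $P$ tends to $+\infty$ as $\xi\downarrow-\delta_j$ and to $-\infty$ as $\xi\uparrow-\delta_j$. If $m\ge1$, this gives a zero in $(-\delta_1,-\delta_0/(4n))$ and one in each interval $(-\delta_{j+1},-\delta_j)$ with $1\le j<m$. Thus all $m+1$ zeros satisfy $0<z<1-\epsilon$. ∎

On the circle $|z|=r$, let $\omega=|\xi|$ and

$$t_j=\frac{\omega^2}{\omega^2+\delta_j^2},\quad p=\delta_0+\sum_{j=1}^m\delta_jt_j,\quad p_+=p+n\gamma t_n,\quad\mathcal D=\operatorname{Re}\big[\overline\Pi(P+\nu)\big].$$

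**Lemma 5:** On $|z|=r$,

$$\begin{gathered}\operatorname{Re}\Lambda\ge\tfrac34p,\qquad\operatorname{Re}\Pi\ge\tfrac34p_+,\\ |\Lambda|,|\Pi|\le\min\{\delta_0+3n\omega,\ 3n\gamma\},\qquad\|E\|\le\min\{2\tau\omega,\ 3\}.\end{gathered}\tag{9}$$

If also $\omega\le\gamma$, then

$$pp_+\ge\max\Big\{\delta_0^2,\frac{\omega^2}{4R}\Big\},\qquad\mathcal D\ge\frac{\Gamma n\omega^2p}{16}+\frac{\nu\delta_0}2.\tag{10}$$

*Proof:* On the circle, $2\operatorname{Re}\xi=-\epsilon-\omega^2$. For $1\le j\le n$, the quantity $|\xi+\delta_j|^2=\omega^2+\delta_j^2-\delta_j(\epsilon+\omega^2)$ therefore lies between $\frac12(\omega^2+\delta_j^2)$ and $\omega^2+\delta_j^2$. Hence

$$t_j\le|T_j|^2\le2t_j,\qquad\operatorname{Re}T_j=\frac{\omega^2(1-\delta_j/2)-\delta_j\epsilon/2}{|\xi+\delta_j|^2}\ge\frac34t_j-\frac\epsilon{\delta_j}.\tag{11}$$

The bounds on $\Lambda$ and $\Pi$ follow, because $2n\epsilon\le\delta_0/4$ and $\delta_j|T_j|\le\sqrt2\min\{\omega,\delta_j\}$. The matrix $E$ is normal, and its nonzero eigenvalues are $\xi/(z-\lambda)$ with $0\le\lambda\le\rho$. Since $|z-\lambda|\ge(1-\lambda)/2$ and $\omega\le|z-\lambda|+1-\lambda$, the bound on $E$ follows too.

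Now let $\omega\le\gamma$. Always $pp_+\ge\delta_0^2$, which settles the first part of (10) when $\omega\le\delta_0$. Otherwise $\delta_j\le\omega\le\delta_{j+1}$ for some $0\le j\le m$. Then $p\ge\delta_j/2$ and $p_+\ge\omega^2/(2\delta_{j+1})$, so $pp_+\ge\omega^2/(4R)$.

For $\mathcal D$, we use the identities

$$\begin{aligned}\operatorname{Re}[\overline\Pi\xi\Lambda]&=|\Lambda|^2\operatorname{Re}\xi+n\gamma|T_n|^2\operatorname{Re}[(\xi+\gamma)\Lambda],\\ (\xi+\gamma)\Lambda&=\delta_\Sigma\xi+\gamma\delta_0+\sum_{j=1}^m\delta_j(\gamma-\delta_j)T_j.\end{aligned}\tag{12}$$

Here $\gamma-\delta_j\ge\gamma/2$. Also $t_j\ge\omega^2/(2\gamma^2)$, so $\delta_\Sigma\omega^2\le2\gamma^2p$. By (11),
$$\operatorname{Re}[(\xi+\gamma)\Lambda]\ge\tfrac38\gamma p-n\gamma\epsilon-\gamma^2p\ge\tfrac14\gamma p.$$
The last term in the first line of (12) is therefore at least $n\omega^2p/8$.

By Cauchy–Schwarz, $|\Lambda|^2\le2\gamma p$. By (9), $|\Lambda|^2\le2\delta_0^2+18n^2\omega^2$. Thus
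$$-|\Lambda|^2\operatorname{Re}\xi\le\gamma p\omega^2+\epsilon\delta_0^2+9\epsilon n^2\omega^2\le\epsilon\delta_0^2+\tfrac1{16}n\omega^2p.$$
Multiply (12) by $\Gamma$ and add $\nu\operatorname{Re}\Pi\ge\frac34\nu\delta_0$. Since $\Gamma\epsilon\delta_0^2=\theta\nu\delta_0$, we obtain (10). ∎

The next lemma shows that this friction dominates both tracking errors.

**Lemma 6:** Let $|z|=r$. For complex vectors $Y,Z$, put $X=(\nu Z-S^\top Y)/(P+\nu)$ and
$$\mathcal Q=\operatorname{Re}\big[\Pi\,Y^{\mathsf H}(Y-SX)\big]+\frac{\delta_0}4\Big(\frac\mu2\|Z\|^2-\|Y\|^2-2\|EBX\|^2\Big).$$
Then $\mathcal Q\ge\frac{\delta_0}{16}(\|Y\|^2+\mu\|Z\|^2)$.

*Proof:* By (9) and $p_+\ge\delta_0$,
$$\mathcal Q\ge\frac{p_+}2\|Y\|^2+\frac{\delta_0\mu}8\|Z\|^2-\mathcal R,\qquad\mathcal R=\operatorname{Re}[\Pi Y^{\mathsf H}SX]+\frac{\delta_0}2\|E\|^2\|X\|^2.$$
So it suffices to prove

$$\mathcal R\le\tfrac14p_+\|Y\|^2+\tfrac1{16}\delta_0\mu\|Z\|^2.\tag{13}$$

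*Case $\omega\le\gamma$.* We have $S^{\mathsf H}Y=\nu Z-(P+\nu)X+(S^{\mathsf H}-S^\top)Y$ and $\|S^{\mathsf H}-S^\top\|\le2\|E\|$. Therefore
$$\mathcal R\le-\mathcal D\|X\|^2+\nu|\Pi|\|X\|\|Z\|+2\|E\||\Pi|\|X\|\|Y\|+\tfrac{\delta_0}2\|E\|^2\|X\|^2.$$
From (6), (9), (10) and $\|E\|\le2\theta\omega/\gamma$,
$$\begin{gathered}|\Pi|^2\le2\delta_0^2+18n^2\omega^2\le74n^2Rpp_+,\qquad\mathcal D\ge\frac{n^2Rp\|E\|^2}{64\theta^3},\\ \mathcal D\ge\frac{\mu n^2\omega^2}{16\theta\delta_0}+\frac{\theta\mu\delta_0}2\ge\frac{\theta\mu|\Pi|^2}{4\delta_0}.\end{gathered}$$
Consequently
$$\|E\|^2|\Pi|^2\le\theta\mathcal Dp_+,\qquad\delta_0\|E\|^2\le\theta\mathcal D,\qquad\nu^2|\Pi|^2\le4\theta\delta_0\mu\mathcal D.$$
Apply Young's inequality to the two mixed terms, spending $\mathcal D\|X\|^2/4$ on each. This gives $\mathcal R\le4\theta(p_+\|Y\|^2+\delta_0\mu\|Z\|^2)$.

*Case $\omega>\gamma$.* Now $p\ge\gamma/(2R)$ and $p_+\ge\gamma/2$. So $|P|\ge\frac34\Gamma\gamma p\ge3n/(8\theta)$ and $|P+\nu|\ge n/(4\theta)$. Since $\|S\|\le5$, we get $\|X\|\le\frac{4\theta}n(5\|Y\|+\nu\|Z\|)$. Using (9) and $\gamma\mu\le\delta_0$,
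$$\begin{aligned}\mathcal R&\le60\theta\gamma\big(5\|Y\|^2+\nu\|Y\|\|Z\|\big)+144\theta^2\delta_0\big(25\|Y\|^2+\nu^2\|Z\|^2\big)\\&\le601\theta p_+\|Y\|^2+\theta\delta_0\mu\|Z\|^2.\end{aligned}$$

In both cases (13) holds. ∎

We now regard $\Pi$ as a causal filter on sequences that vanish at negative indices.

**Lemma 7:** For every $\bar k\ge0$,

$$\sum_{k=0}^{\bar k}r^{-2k}\Big[\big\langle y_k,(\Pi(y-w))_k\big\rangle+\frac{\delta_0}4\Big(\frac\mu2\|\tilde x_k\|^2-\|y_k\|^2-\|e_k\|^2\Big)\Big]\le0.\tag{14}$$

*Proof:* Let $h(w)=f(w^*+w)-f(w^*)-\langle\nabla f(w^*),w\rangle$. It is convex and $1$-smooth, and $y_k=\nabla h(w_k)$. Put $q_k=h(w_k)-\frac12\|y_k\|^2$, and let $w_k,y_k,q_k$ be zero for $k<0$. Lemma 2 gives $q_k\ge0$ and, for all integers $j,k$,
$$\langle y_k,(w_k-y_k)-(w_j-y_j)\rangle\ge q_k-q_j.$$

Since $T_j=\sum_{l\ge1}\delta_j(1-\delta_j)^{l-1}(1-z^{-l})$, we can write $\Pi=\delta_0+\sum_{l\ge1}\pi_l(1-z^{-l})$ with $\pi_l\ge0$. Hence $\langle y_k,(\Pi(w-y))_k\rangle\ge(\Pi q)_k$. Because $q\ge0$,
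$$\sum_{k\le\bar k}r^{-2k}(\Pi q)_k\ge\Pi(r^2)\sum_{k\le\bar k}r^{-2k}q_k.$$
At $z=r^2$ we have $\xi=-\epsilon$, so $\Pi(r^2)\ge\delta_0-4n\epsilon\ge\delta_0/4$.

Finally, $h(S_0\tilde x_k)=F(x_k)-F(x^*)$. Strong convexity of $F$ and smoothness of $h$ give
$$\tfrac\mu2\|\tilde x_k\|^2\le h(w_k)+\|y_k\|\|e_k\|+\tfrac12\|e_k\|^2\le q_k+\|y_k\|^2+\|e_k\|^2.$$
Substituting this lower bound on $q_k$ proves (14). ∎

### B. Main Result

**Theorem 1:** Under Assumptions 1–3, DAGT-MM with $n=m+1\le\bar n$ satisfies, for every $x_0$ and $k$,

$$\|x_k-x^*\|\le(\kappa\tau)^CD_0\,r^k,\qquad r^2=1-\frac{\theta^4}{\tau\,n\,\kappa^{n/(2n-1)}}.\tag{15}$$

*Proof:* Fix $\bar k$. Let $(y_k^\circ,x_k^\circ)=(y_k,\tilde x_k)$ for $k\le\bar k$, and let both be zero afterwards. Run the linear recursions (4) and (8) from the true initial state, with $y^\circ$ in place of $y$ and with $\nu(\tilde x_k-x_k^\circ)$ added to $g_k$. In the rest of the proof, $\tilde x,e,w$ refer to this auxiliary trajectory.

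By induction, it agrees with the true trajectory up to time $\bar k$. So (14) remains true when the sum runs over all $k\ge0$ and $y,\tilde x$ are replaced by $y^\circ,x^\circ$. Indeed, the added terms are $-\frac{\delta_0}4r^{-2k}\|e_k\|^2\le0$.

Let $Y$ and $Z$ be the transforms of $y^\circ$ and $x^\circ$. From (7) and (8),
$$\begin{gathered}(P+\nu)\hat{\tilde x}=\nu Z-S^\top Y+\Gamma z\Lambda\tilde x_0-B^\top\iota',\\ \hat e=EB\hat{\tilde x}+\iota,\qquad\hat w=S\hat{\tilde x}+\operatorname{col}(0,\iota),\end{gathered}$$
where
$$\iota=z(zI-\mathcal A^\perp)^{-1}(e_0-\mathcal K^\perp B\tilde x_0),\qquad\iota'=z(zI-\mathcal A^\perp)^{-1}(e'_0-\mathcal K^\perp y_0^{(2)}).$$
By Lemma 4, all these transforms have their poles in $|z|<r$. So Parseval's identity applies on $|z|=r$.

On this circle, $|P+\nu|\ge\mathcal D/|\Pi|\ge\nu\delta_0/(6n\gamma)$ if $\omega\le\gamma$, and $|P+\nu|\ge1$ otherwise. Moreover $\|(zI-\mathcal A^\perp)^{-1}\|\le2\tau$ and $\|y_0\|\le2D_0$. Each of $n,\Gamma,1/\delta_0,1/\nu$ is at most a fixed power of $\kappa\tau$. With $X$ as in Lemma 6, it follows that
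$$\|\hat w-SX\|\le D_1,\qquad\|\hat e-EBX\|\le D_1,\qquad D_1=(\kappa\tau)^CD_0.$$

Parseval's identity and Lemma 6 now turn (14) into
$$\frac1{2\pi}\int_0^{2\pi}\Big[\frac{\delta_0}{16}\big(\|Y\|^2+\mu\|Z\|^2\big)-3n\gamma D_1\|Y\|-\frac{\delta_0}2D_1^2\Big]_{z=re^{i\vartheta}}d\vartheta\le0.$$
Completing the square in $\|Y\|$ gives
$$\frac{\delta_0\mu}{16}\sum_{k=0}^{\bar k}r^{-2k}\|x_k^\circ\|^2\le\Big(\frac{36n^2\gamma^2}{\delta_0}+\frac{\delta_0}2\Big)D_1^2.$$
The term $k=\bar k$ yields (15), with a larger $C$. ∎

**Remark 1:** The constants are chosen to keep the proofs short. We claim that the order of (15) is optimal, not that $\theta=10^{-4}$ is a good practical tuning.

**Corollary 1:** Let $0<\epsilon_0<1$. With $m=\bar n-1$, DAGT-MM reaches $F(x_k)-F(x^*)\le\epsilon_0D_0^2$ within $O(\tau\sqrt\kappa\log\kappa\cdot\log(\kappa\tau/\epsilon_0))$ iterations.

*Proof:* Since $\kappa<4^{\bar n+1}$,

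$$\sqrt\kappa\le\kappa^{\bar n/(2\bar n-1)}\le4\sqrt\kappa.\tag{16}$$

Now use (15) and $F(x_k)-F(x^*)\le\|x_k-x^*\|^2$. ∎

The method is summarized below.

> **Algorithm 1: DAGT-MM**
>
> **Input:** $x_0$ and $m\le\bar n-1$. Compute the parameters (5). Set $u_0=\phi(x_0)$, $s_0=\nabla_2f(x_0,u_0)$ and $v_0^j=0$.
>
> **For** $k=0,1,\dots$, each agent $i$:
> 1. sends $(u_{i,k},s_{i,k})$ to its neighbors;
> 2. updates $x_i,v_i^1,\dots,v_i^m$ by (4);
> 3. updates $u_i,s_i$ by (2).

## IV. Limits of Momentum

We now consider an arbitrary $m$-momentum method. If it converges, some $\alpha_j$ is nonzero. Its *symbol*
$$P(z)=\frac{(z-1)\big(z^m-\sum_{j=1}^m\beta_jz^{m-j}\big)}{\sum_{j=0}^m\alpha_jz^{m-j}}$$
is then a real rational function of degree at most $m+1$, with a pole at $\infty$.

Our hard problems are scalar, with $\phi_i(x)=x$ and the same cost at every agent. With $T(z)=(z-1)/(z-\rho)$, we attach a function $H$ to each:

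$$f_i=\tfrac\mu2x^2+\tfrac12(ax+bu)^2,\quad a^2+b^2\le\tfrac12,\qquad H=\mu+(a+bT)^2;\tag{17}$$

$$f_i=\tfrac\mu2x^2+cxu,\quad0\le c\le\tfrac12,\qquad H=\mu+2cT.\tag{18}$$

Family (17) satisfies Assumptions 2 and 3. Family (18), in which each agent pays a price proportional to the average demand, satisfies Assumption 2. Both also satisfy the assumptions of [1].

### A. Auxiliary Results

First we relate the rate to the symbol.

**Lemma 8:** Suppose the method has rate $r$ on a problem of the form (17) or (18). Then $P(1)=0$. Moreover, $P(z)+H(z)\ne0$ whenever $|z|>r$, $z\ne\rho$ and $P(z)\notin\{0,\infty\}$.

*Proof:* See Appendix A. ∎

Next we pass to a half-plane. Define

$$\zeta=\frac{1+\rho}{1-\rho}\cdot\frac{z-1}{z+1},\qquad W(\zeta)=\frac{P+\mu}{P+\mu+\frac1{16}},\qquad\text{so that}\quad T=\frac2{1+\rho}\cdot\frac\zeta{1+\zeta}.\tag{19}$$

Call a nonconstant real rational function *admissible* if it maps the closed right half-plane, including $\infty$, into $\mathbb C\setminus(-\infty,0]$. Square roots are principal.

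**Lemma 9:** Suppose the method has rate $r$ on the family (17). Then $W$ is admissible, and $\Psi=\sqrt W$ satisfies

$$0<\Psi(\zeta)\le12\sqrt\mu\quad\text{for real }\zeta\text{ with }|\zeta|\le\tau(1-r)/4,\tag{20}$$

$$\operatorname{Re}\Psi(i\omega)\ge\omega/8\quad\text{for }0<\omega\le1.\tag{21}$$

*Proof:* See Appendix B. ∎

A fast method makes $\Psi$ small near the origin, while the trackers force $\Psi$ to be large on the imaginary axis. The following lemma measures this conflict.

**Lemma 10:** Let $W$ be any admissible function of degree at most $n$, and let $\Psi=\sqrt W$. Suppose $\operatorname{Re}\Psi(i\omega)\ge\omega$ for $0<\omega\le1$. For $\ell>0$, put $M=e^\ell\Psi(e^{-\ell})$. Then

$$M\ge\ell/\pi\qquad\text{and}\qquad\ell\le2n\log\max\{1,M/n\}+100n.\tag{22}$$

*Proof:* See Appendix C. ∎

Lastly, we need a sharper analysis of DAGT itself.

**Lemma 11:** Under Assumptions 1 and 2, DAGT with step size $\alpha=1/(24\tau)$ satisfies
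$$F(x_{k+1})-F(x^*)\le\Big(1-\frac1{24\tau\kappa}\Big)^k\big(F(x_0)-F(x^*)+3\tau D_0^2\big).$$

*Proof:* See Appendix D. ∎

### B. Main Result

**Theorem 2:** There is an absolute constant $\kappa_0$ such that, for every network satisfying Assumption 1, every $\kappa\ge\kappa_0$ and every $m\ge0$,

$$\boxed{\ \mathcal T_m^{\rm cvx}\asymp\tau\,n\,\kappa^{n/(2n-1)},\qquad n=\min\big\{m+1,\ \lfloor\tfrac12\log_2\kappa\rfloor\big\}.\ }\tag{23}$$

*Proof:* Theorem 1 gives the upper bound, since momentum terms may be left unused.

For the lower bound, let an $m$-momentum method have rate $r$ on (17). Define $\ell\ge\log2$ by $e^{-\ell}=\min\{\frac12,\tau(1-r)/4\}$. By (21), Lemma 10 applies to $64W$, with degree bound $m+1$. By (20),

$$e^\ell\ge\frac{\sqrt\kappa\,M}{96}\ge\frac{\sqrt\kappa\,\ell}{96\pi}.\tag{24}$$

For $\kappa_0$ large enough, this forces $\ell\ge\frac14\log\kappa>\log2$. Hence $1/(1-r)=\tau e^\ell/4$, and it remains to bound $e^\ell$.

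If $m+1\ge\bar n$, then (24) gives $e^\ell\gtrsim\sqrt\kappa\log\kappa$. By (16), this is the claim.

Otherwise $n=m+1\le3\ell$, so $M\ge\ell/\pi\ge n/10$. By (22),
$$M\ge\frac n{10}\max\{1,M/n\}\ge\frac n{10}e^{\ell/(2n)-50}.$$
Substituting in (24) gives $e^{\ell(2n-1)/(2n)}\gtrsim n\sqrt\kappa$. Raising this to the power $2n/(2n-1)\in(1,2]$ gives $e^\ell\gtrsim n\kappa^{n/(2n-1)}$. ∎

**Corollary 2:** For $\kappa\ge\kappa_0$, we have $\inf_m\mathcal T_m^{\rm cvx}\asymp\tau\sqrt\kappa\log\kappa$. Coming within a fixed factor of this value requires $m+1=\Omega(\log\kappa)$.

*Proof:* The right side of (23), divided by $\tau\sqrt\kappa\log\kappa$, is at least $e^{t/4}/t$ with $t=(\log\kappa)/n$. This function has a positive minimum and tends to infinity with $t$. By (16), the ratio is bounded when $n=\bar n$. ∎

Without Assumption 3, the whole hierarchy collapses.

**Theorem 3:** Under Assumption 1, for every $\kappa\ge288$ and every $m\ge0$,
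$$\tau\kappa/144\le\mathcal T_m\le48\tau\kappa.$$

*Proof:* Lemma 11 and strong convexity give the upper bound.

Let a method have rate $r$ on both (17) and (18), and put $\varepsilon=\min\{\frac12,\tau(1-r)/4\}$. Choose $\zeta\in[-\varepsilon,-\varepsilon/2]$ at which $P\ne0$. The corresponding $z$ has $|z|>r$, as shown in Appendix B, and $z\ne\rho$.

By (20), $0<W\le144\mu\le\frac12$ at this point. So $P+\mu=W/(16(1-W))$ lies in $(0,18\mu]$. By (19), $T\le-\varepsilon/2$. The number $c=(P+\mu)/(2|T|)$ therefore satisfies $0<c\le18\mu/\varepsilon$ and $P+\mu+2cT=0$.

Lemma 8 forces $c>\frac12$. Thus $\varepsilon<36\mu<\frac12$, which means $\tau(1-r)<144\mu$. ∎

**Remark 2:** Under Assumption 2 alone, no tuning of DAGT-HB or DAGT-NES improves the worst case of DAGT by more than a constant factor. This is consistent with the speedup that [1] observes on a particular problem.

**Remark 3:** The lower bounds concern the trackers (2) with constant coefficients shared by all agents. They do not cover other trackers, time-varying coefficients, or inner consensus loops such as those of [9]. For example, if $\rho=0$, holding $x$ fixed for two rounds makes $g_k$ exact.

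## V. An Illustrative Example

Consider the placement problem of [1], [2], with $\phi_i(x)=x$ and
$$f_i(x_i,u)=c\|x_i-b_i\|^2+\|x_i-u\|^2.$$
Assumptions 2 and 3 hold with $\mu=2c$ and $L=2c+4$ before normalization, so $\kappa=1+2/c$. As the weight $c$ tends to zero, Theorem 1 guarantees the following orders.

| Momentum terms | $0$ | $1$ | $2$ | $3$ | $\bar n-1$ |
|---|---|---|---|---|---|
| Time constant | $\tau c^{-1}$ | $\tau c^{-2/3}$ | $\tau c^{-3/5}$ | $\tau c^{-4/7}$ | $\tau c^{-1/2}\log(1/c)$ |

Every column uses one gradient evaluation and one exchange of two $d$-vectors per iteration. These entries are proved upper bounds, not simulation results. Their optimality refers to the whole problem class.

## VI. Conclusion

We have determined, up to absolute constants, the best rate obtainable by adding $m$ constant momentum terms to DAGT. With convex local costs and affine aggregation, the exponent of the condition number is $(m+1)/(2m+1)$, and a logarithmic gap to Nesterov's order remains for any memory. With only a convex global objective, momentum changes the worst case by at most a constant factor. Sharp constants, directed graphs and agent-dependent coefficients remain open.

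## VII. Appendix

### A. Proof of Lemma 8

Write $f_i=\frac12(h_{11}x^2+2h_{12}xu+h_{22}u^2)$, and note that $x^*=0$. Let $x_0$ be an eigenvector of $A$ with eigenvalue $\rho$. By induction, $x_k,u_k,s_k,g_k$ are multiples of $x_0$.

Transforming (2), the initial terms cancel, and we get $\hat u=T\hat x$ and $\hat s=T(h_{12}\hat x+h_{22}\hat u)$. So $\hat g=(h_{11}+2h_{12}T+h_{22}T^2)\hat x=H\hat x$. Then (3) gives
$$\hat x=\frac z{z-1}\cdot\frac P{P+H}\,x_0.$$
Rate $r$ implies that this function has no pole in $|z|>r$. Both claims follow. ∎

### B. Proof of Lemma 9

Lemma 8 with $b=0$ shows that $P+\mu\notin[-\frac1{16},0]$ on $|z|>r$. (When $b=0$, $H$ is constant, so the proof of Lemma 8 also covers $z=\rho$.) Hence $W$ omits $(-\infty,0]\cup\{\infty\}$ on this region, including at $z=\infty$, where $W=1$. The closed right half-plane corresponds to $|z|\ge1$, so $W$ is admissible.

If $|\zeta|<\tau(1-r)/2$, then $|z|\ge1-2|\zeta|/\tau>r$. So $\operatorname{Re}\Psi$ is positive and harmonic on this disc, and $\Psi$ is real on its real diameter. Since $P(1)=0$, we have $\Psi(0)\le4\sqrt\mu$. Lemma 3 gives (20).

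Now let $\zeta=i\omega$ with $0<\omega\le1$. By (19), $t=\operatorname{Im}T\in[\omega/2,1]$ and $|T|\le\sqrt2$. By continuity, it suffices to treat points where $P\ne0$. Suppose that $\operatorname{Re}\Psi<t/4$ at such a point, and consider
$$\chi(\psi)=\frac{i\psi}{4\sqrt{1-\psi^2}}\qquad\text{on the strip }0\le\operatorname{Re}\psi\le\tfrac14.$$
There $\operatorname{Re}(1-\psi^2)\ge\frac{15}{16}$, so $|\chi'|=\frac14|1-\psi^2|^{-3/2}\le\frac12$. On the imaginary axis, $\chi$ is real and $|\chi|\le\frac14$. Hence $|\operatorname{Im}\chi(\Psi)|\le t/8$ and $|\operatorname{Re}\chi(\Psi)|\le3/8$.

Write $\chi(\Psi)=a+bT$ with $a,b$ real. Then $|b|\le\frac18$ and $|a|\le(3+\sqrt2)/8$, so $a^2+b^2<\frac12$. But $\chi(\Psi)^2=-(P+\mu)$, that is, $P+H=0$ for a problem in (17). This contradicts Lemma 8 and proves (21). ∎

### C. Proof of Lemma 10

*Step 1: Poisson's formula.* Let $\varphi(\sigma)=e^{-\sigma}\operatorname{Re}\Psi(ie^\sigma)$, so $\varphi\ge1$ for $\sigma\le0$. Lemma 3 gives

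$$M\ge\frac1\pi\int_{-\ell}^0\varphi\,d\sigma\ge\frac\ell\pi,\qquad\Psi(1)\ge\frac{\log2}\pi>\frac15.\tag{25}$$

It also shows that $\Psi(x)/x$ is nonincreasing on $x>0$. Thus the function $G(\sigma)=2-\frac d{d\sigma}\log W(e^\sigma)$ satisfies

$$G\ge0,\qquad\int_{-\ell}^0G\,d\sigma=2\log\frac M{\Psi(1)}\le2\log(5M).\tag{26}$$

*Step 2: discarding scales near roots.* Write $W=U/V$ with coprime real polynomials, and let $J(\omega)=\operatorname{Im}[U(i\omega)V(-i\omega)]$. This is an odd real polynomial of degree at most $2n-1$. It is nonzero, since otherwise $\operatorname{Im}W$ would vanish on the imaginary axis and $W$ would be constant.

List the nonzero roots $\zeta_j$ of $U$, $V$ and $J$ with multiplicity. There are at most $4n$ of them. Put
$$\eta_j(\sigma)=-\log\big(1-e^{-|\sigma-\log|\zeta_j||}\big),\qquad\eta=\sum_j\eta_j.$$
Each $\eta_j$ has integral $\pi^2/3$ over $\mathbb R$, so $\int\eta\le14n$. The set $\Omega=\{\sigma\in[-\ell,0]:\eta(\sigma)\le\frac14\}$ therefore has measure

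$$|\Omega|\ge\ell-56n.\tag{27}$$

Let $k(\sigma)$ be the number of zeros minus the number of poles of $W$ in $|\zeta|<e^\sigma$. For $|\zeta|=e^\sigma$, write each linear factor of $U$ and $V$ as $\zeta(1-\zeta_j/\zeta)$ if $|\zeta_j|<e^\sigma$, and as $-\zeta_j(1-\zeta/\zeta_j)$ otherwise. For $\sigma\in\Omega$ this gives
$$W(\zeta)=c_\sigma\zeta^{k(\sigma)}e^{\psi(\zeta)},\qquad|\psi|\le\eta(\sigma)\le\tfrac14.$$
The roots come in conjugate pairs, so $\psi(e^\sigma)$ is real. Since $W(e^\sigma)>0$, we get $c_\sigma>0$. Following the quarter circle from $e^\sigma$ to $ie^\sigma$ gives

$$\big|\operatorname{Arg}W(ie^\sigma)-k(\sigma)\pi/2\big|\le\tfrac14.\tag{28}$$

Admissibility forces $k\le2$ on $\Omega$. Split $\Omega$ into $\Omega_1$, where $k\le1$, and $\Omega_2$, where $k=2$.

*Step 3: the set $\Omega_1$.* The derivative of $\log W(e^\sigma)$ is a sum of terms $\pm e^\sigma/(e^\sigma-\zeta_j)$. On $\Omega$, each term differs from its contribution to $k$ by at most $e^{\eta_j}-1\le2\eta_j$. So $G\ge1-2\eta$ on $\Omega_1$, and (26) gives

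$$|\Omega_1|\le2\log(5M)+28n.\tag{29}$$

*Step 4: the set $\Omega_2$.* The logarithms of the moduli of the roots of $UV$ cut the line into open intervals, on each of which $k$ is constant. At most $n-1$ of them have $k=2$. Indeed, at least two zeros of $W$ precede the first such interval. Between two consecutive ones there are equally many zeros and poles, hence at least one zero.

For a polynomial $Q$ with leading coefficient $c_Q$ and roots $\zeta'$, define
$$\widetilde Q(\sigma)=\log|c_Q|+\sum_{\zeta'}\max\{\sigma,\log|\zeta'|\}.$$
For $Q\in\{U,V,J\}$ and $|\zeta|=e^\sigma$, this differs from $\log|Q(\zeta)|$ by at most the sum of the corresponding $\eta_j$.

On $\Omega_2$, (28) gives $\cos(\frac18)|W|^{1/2}\le\operatorname{Im}\Psi\le|W|^{1/2}$ at $\zeta=i\omega$, where $\omega=e^\sigma$. Moreover
$$\varphi=\frac{\operatorname{Im}W}{2\omega\operatorname{Im}\Psi}=\frac{J(\omega)}{2\omega|V(i\omega)|^2\operatorname{Im}\Psi}.$$
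Consequently, on $\Omega_2$,
$$|\log\varphi-\Phi|\le2,\qquad\Phi=\widetilde J-2\widetilde V-\tfrac12(\widetilde U-\widetilde V)-\sigma.$$

Fix an interval with $k=2$. There $\widetilde V$ is affine with integer slope, and $\frac12(\widetilde U-\widetilde V)$ has slope $1$. The function $\widetilde J$ is convex with odd integer slopes, because $J$ is odd. So $\Phi$ is convex with odd integer slopes. It therefore has at most two monotone pieces, and $|\Phi'|\ge1$ on each.

If $1\le\varphi\le K$ at a point of $\Omega_2$, then $-2\le\Phi\le\log K+2$ there. Hence, for every $K\ge1$,

$$|\Omega_2\cap\{\varphi\le K\}|\le2(n-1)(\log K+4).\tag{30}$$

*Step 5: summation.* Take $K=\max\{1,M/n\}$. By (25), the set $\{\varphi>K\}\cap[-\ell,0]$ has measure at most $\pi n$. Combining this with (27), (29), (30) and $M\le nK$,
$$\ell\le84n+\pi n+2\log(5nK)+2(n-1)(\log K+4)\le2n\log K+100n.\qquad∎$$

### D. Proof of Lemma 11

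Let $r^2=1-\alpha\mu$, so that $r\ge(1+\rho)/2$. Fix $\bar k$ and write $\|a\|_r^2=\sum_{k=0}^{\bar k}r^{-2k}\|a_k\|^2$. If $a_{k+1}=\lambda a_k+b_k$ with $0\le\lambda\le\rho$, the triangle inequality gives
$$\tfrac12(1-\lambda)\|a\|_r\le(r-\lambda)\|a\|_r\le\|a_0\|+\|b\|_r.$$

Apply this to $e$ in each eigenspace of $\mathcal A$. Since $\phi$ is $1$-Lipschitz,
$$\|(I-\mathcal A)e\|_r\le2(\|e_0\|+\|\Delta x\|_r),\qquad\|e\|_r\le2\tau(\|e_0\|+\|\Delta x\|_r).$$
Now $\Delta u_k=-(I-\mathcal A)e_k+\phi(x_{k+1})-\phi(x_k)$. So $\|\Delta u\|_r\le3\|\Delta x\|_r+2\|e_0\|$, with no factor $\tau$. The same argument for $e'$ then gives
$$\|e'\|_r\le2\tau\big(\|e_0'\|+2\|e_0\|+4\|\Delta x\|_r\big).$$

By Lemma 1 and Assumption 2, $\|g_k-\nabla F(x_k)\|\le2\|e_k\|+\|e'_k\|$. Since $\Delta x=-\alpha g$,

$$\|g-\nabla F(x)\|_r\le12\tau\alpha\|g\|_r+8\tau D_0=\tfrac12\|g\|_r+8\tau D_0.\tag{31}$$

Put $F_k=F(x_k)-F(x^*)$. Smoothness, $\alpha\le\frac14$ and $\|\nabla F(x_k)\|^2\ge2\mu F_k$ give
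$$F_{k+1}\le r^2F_k-\tfrac\alpha4\|g_k\|^2+\tfrac\alpha2\|g_k-\nabla F(x_k)\|^2.$$
Multiply by $r^{-2k}$, sum over $k\le\bar k$, and use (31). The terms in $\|g\|_r^2$ cancel, leaving
$$r^{-2\bar k}F_{\bar k+1}\le F_0+64\alpha\tau^2D_0^2\le F_0+3\tau D_0^2.\qquad∎$$
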